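# DILCOM: Linear Distributed Sensor Localization without Stored Distances, with the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localization algorithm DILAND removes the bias of its predecessor, DLRE, by storing running averages of noisy distances. We ask what is lost when a sensor stores only its position estimate. We consider static networks in $\mathbb R^m$, $m\ge2$, with perfect communication and every sensor inside a simplex of neighbors. The iterations are linear, with coefficients that depend only on time and on $k$ fresh rounds of distance readings. Rounds are independent, unbiased and of bounded variance, and may be correlated across links. We give a distributed algorithm with matrix gains, DILCOM, that converges almost surely (a.s.) to the exact locations for every $k\ge1$. Its mean squared error is $O(t^{-\beta}\log^5t)$, where $\beta=1$ if $k\ge2m$ and $\beta=1/(2+\lceil\log_2(2m/k)\rceil)$ otherwise. Near any such placement, there is arbitrarily small noise of this kind under which no iteration of this type, even a centralized one, has a larger exponent outside a null set of placements.

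## I. Introduction

In sensor localization, a few *anchors* know their positions, and the remaining nodes, the *sensors*, must infer theirs from distances. Khan, Kar and Moura [1] made this problem linear. In their algorithm DILOC, each sensor repeatedly averages the estimates of $m+1$ surrounding nodes, using its barycentric coordinates as weights. Their algorithm DLRE computes the weights from the current noisy distances, and in general has a biased limit. Their algorithm DILAND [2] computes them from averages of all past distances, and has the exact limit.

DILAND thus obtains exactness by adding memory. Is the memory necessary, and how much is it worth? To make this precise, we let a linear iteration use $k$ fresh rounds of readings per step and then discard them. DLRE has $k=1$. For $m\ge2$, define

$$
\beta(m,k)=\begin{cases}\dfrac1{2+\lceil\log_2(2m/k)\rceil},&k<2m,\\[2mm]1,&k\ge2m.\end{cases}\tag{1}
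$$

We assume perfect communication and independent, unbiased rounds of bounded variance, with no restriction on the correlation between links. We show the following.

1. For $k<2m$, no change of DLRE's weight formula makes it exact for all such noise (Theorem 2).
2. A time-varying rule with matrix gains is nevertheless exact for every $k$. Its mean squared error is at most $t^{-\beta(m,k)}$, up to logarithmic factors (Theorem 1). We call it DILCOM (distributed localization by commutators).
3. In the worst case over the noise, this exponent is optimal in every network, among all linear iterations whose coefficients depend only on time and on the current $k$ rounds (Theorem 3).

With one round per step, the optimal exponent is therefore $1/4$ in the plane and $1/5$ in space. It jumps from $1/3$ to $1$ when $k$ reaches $2m$.

Section II reviews earlier work. Section III gives the model, the algorithm and the theorems. Section IV works through an example, and Section V concludes. The proofs are in the appendices.

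## II. Prior Work

### A. Distributed localization algorithm (DILOC)

There are $N$ nodes, of which $m+1$ are anchors and $M\ge1$ are sensors. Sensor $l$ has a triangulation set $\Theta_l$ of $m+1$ other nodes, and $\mathcal D_l=\{l\}\cup\Theta_l$. A *placement* $x=(x_n)\in\mathbb R^{Nm}$ lists the positions of all nodes, anchors included. We write $\mathcal E$ for the set of node pairs and $d(x)\in\mathbb R^{\mathcal E}$ for the vector of distances.

**Structural assumption (A).** The nodes are distinct, and each sensor $l$ lies in the interior of the simplex spanned by $\Theta_l$.

Then $x_l=\sum_{n\in\Theta_l}p_{ln}x_n$, with positive barycentric coordinates $p_{ln}$. DILOC iterates this identity. The sensor-to-sensor block $P$ of $(p_{ln})$ has spectral radius less than one [1]. Indeed, every sensor has a directed path to an anchor, since a nonempty set of sensors containing all their triangulation sets would have no extreme point.

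The $p_{ln}$ are ratios of determinants in the squared distances [3], [4]. Label $\Theta_l=\{1,\dots,m+1\}$ and put $g_{ab}=(d_{1a}^2+d_{1b}^2-d_{ab}^2)/2$. With $\mathbf G=(g_{ab})$ and $\mathbf g=(g_{al})$, $2\le a,b\le m+1$, let

$$
Q_l=\det\mathbf G,\qquad (w_{l2},\dots,w_{l,m+1})^T=\operatorname{adj}(\mathbf G)\mathbf g,\qquad w_{l1}=Q_l-\sum_{n\ge2}w_{ln}.\tag{2}
$$

These polynomials have degree $2m$ in the distances within $\mathcal D_l$. At the true distances $\mathbf G$ is a nonsingular Gram matrix, so $Q_l>0$ and $w_{ln}=Q_lp_{ln}$.

### B. Localization with noisy distances (DLRE and DILAND)

DLRE damps DILOC by gains satisfying the persistence condition

$$
\alpha(t)\ge0,\qquad\sum_t\alpha(t)=\infty,\qquad\sum_t\alpha(t)^2<\infty.\tag{3}
$$

Its limit is determined by the means of the noisy barycentric coordinates, which need not be the true ones [1]. DILAND is a.s. exact whenever its stored distance estimates are consistent [2]. Extensions of this linear approach are surveyed in [5]. Bias removal for a single target, using a batch of ranges from known positions, is studied in [6]. We know of no earlier lower bound for linear localization with discarded readings.

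### C. Related techniques

Halmos [7] related the degree of a functional to the number of samples needed to estimate it without bias. That idea underlies Theorem 2 and our algorithm for $k\ge2m$.

Generating Lie brackets by oscillating inputs is classical [8], and has been used in distributed optimization [9] and distance-based formation control [10]. Its cost in path length is studied in [11]. Our nested commutators follow the constant-register computations of Ben-Or and Cleve [12] and the Solovay–Kitaev construction [13]. Fast rotation, and the trace as an obstruction to stabilization, appear in [14]. Our contribution is the exponent (1), with a matching algorithm and converse.

## III. Distributed Sensor Localization without Stored Distances

Throughout, $m\ge2$ and communication is perfect.

### A. Models for distance measurements and iterations

A *round* is a vector with one reading of each distance in use.

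**Noise assumption (B).** The rounds are independent, have mean $d(x)$, and have uniformly bounded second moments.

Nothing is assumed about the dependence between links within a round. Let $Z(t)$ be the $t$-th of a sequence of disjoint groups of $k$ rounds. A *$k$-round scheme* is a recursion

$$
X(t+1)=F_t(Z(t))\,X(t),\qquad X(t)\in\mathbb R^{Nm}.\tag{4}
$$

The $F_t$ are arbitrary matrix-valued functions whose anchor rows are those of the identity. They do not depend on the placement, including the anchor coordinates. Anchors start at their positions, and sensors start at fixed deterministic states.

A scheme is *distributed* if it has the form

$$
X_l(t+1)=X_l(t)+\sum_{n\in\Theta_l}W_{ln}\,\big(X_n(t)-X_l(t)\big),\tag{5}
$$

where the $m\times m$ gains $W_{ln}$ depend only on $t$ and on the current readings within $\mathcal D_l$.

The lower bounds use the following instance of (B).

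**Test model.** Fix a placement $x^0$ satisfying (A) and any $\sigma>0$. Choose a simplex in $(0,\infty)^{\mathcal E}$ of diameter at most $\sigma$, with $d(x^0)$ in its interior. Let $\zeta_i$ be its vertices and $\pi_i(d)$ its barycentric coordinate functions. Let $U$ be a closed ball about $x^0$ on which (A) holds and $d(x)$ stays in the interior of the simplex. Under $x\in U$, the rounds are i.i.d. and equal $\zeta_i$ with probability $\pi_i(d(x))$.

In this model all distances are measured, and every reading is unbiased and within $\sigma$ of the truth.

### B. Algorithm

For a polynomial $A(d)$ of degree at most $k$, form $\widehat A$ by evaluating the successive factors of each monomial on different rounds of $Z(t)$. By (B), $\widehat A$ has mean $A(d(x))$ and bounded second moment.

**The case $k\ge2m$.** Use (5) with

$$
W_{ln}=\alpha(t)\,\widehat w_{ln}\,I,\qquad\alpha(t)=\frac{\log(t+2)}{t+2}.\tag{6}
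$$

**The case $k<2m$.** Put $c=\lceil\log_2(2m/k)\rceil$. The sensors take turns according to a common clock. In a turn, one sensor $l$ changes two of its coordinates, and all other states stay fixed.

Let $Y=(y,y_1,\dots,y_{m+1})$ collect these two coordinates of the states of $l$ and its neighbors. For $S\in\mathbb R^{2\times2}$ and $B\in\mathbb R^{2\times2m}$, define

$$
\mathsf A(S,B)Y=\big(S(y-y_1)+B(y_2-y_1,\dots,y_{m+1}-y_1),\,0,\dots,0\big).
$$

Then $\mathsf A(S,B)\mathsf A(S',B')=\mathsf A(SS',SB')$. Let $\mathfrak g$ be the space of these maps with $\operatorname{tr}S=0$, and let $J$ be the planar rotation by $\pi/2$. The space $\mathfrak g$ is spanned by its commutators. This is because the traceless $2\times2$ matrices are spanned by theirs, and $\mathsf A(0,B)=[\mathsf A(J,0),\mathsf A(0,-JB)]$.

Let $\mathfrak g_j$ consist of the $\mathfrak g$-valued polynomials of degree at most $2^jk$ in the distances within $\mathcal D_l$. Splitting each monomial into two factors, we fix for every $A\in\mathfrak g_j$, $j\ge1$, a finite decomposition

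$$
A=\sum_r[A_r,A_r'],\qquad A_r,A'_r\in\mathfrak g_{j-1}.
$$

By (2), $\mathfrak g_c$ contains the map

$$
\Lambda Y=\Big(J\sum_nw_{ln}(d)(y_n-y),\,0,\dots,0\Big).\tag{7}
$$

At the true distances, $\Lambda$ generates a rotation of $y$ about $\sum_np_{ln}y_n$.

Let $H$ be a positive integer and $h=1/H$. A *word* is a string of *letters* $A\in\mathfrak g_0$, read from right to left. Its *value* is the corresponding product of the matrices $e^{hA}$ at the true distances. Its inverse is obtained by reversing the string and negating the letters. Define $\mathsf w_0(A)=A$ and, by concatenation,

$$
\mathsf w_j(A)=\Big(\prod_r\mathsf w_{j-1}(A_r)\,\mathsf w_{j-1}(A_r')\,\mathsf w_{j-1}(A_r)^{-1}\,\mathsf w_{j-1}(A_r')^{-1}\Big)^{H}.\tag{8}
$$

DILCOM runs sweeps $i=3,4,\dots$, with $H=\lceil e^{\sqrt i}\rceil$ in sweep $i$.

- A letter $A$ is executed as $H^{c+2}$ iterations $Y\leftarrow(I+h^{c+3}\widehat A)Y$.
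- A *cycle* executes $\mathsf w_c(\Lambda)$, followed by one iteration $y\leftarrow y+h^2(\log i)(y_1-y)$.
- A *turn* consists of $H^2$ cycles.
- A *sweep* has one turn for each sensor and each coordinate pair $(j,j+1)$, $1\le j<m$.

Every iteration has the form (5), and the schedule does not depend on the placement or the noise law. The following result is proved in Appendix I.

**Theorem 1.** *Assume (A) and (B). For every $k\ge1$ and every initial state, DILCOM satisfies $X(t)\to x$ a.s., and*

$$
\mathbb E\|X(t)-x\|^2=O\big(t^{-\beta(m,k)}\log^5t\big).
$$

### C. Lower bounds

The next two theorems apply to every network and do not require the scheme to be distributed. They are proved in Appendix II.

**Theorem 2.** *Let $k<2m$. Consider a $k$-round scheme with $F_t(Z)=I+\alpha(t)W(Z)$, where $W$ is any fixed function and $\alpha$ satisfies (3). In the test model, $\mathbb P_x[X(t)\to x]<1$ for Lebesgue-almost every $x\in U$.*

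**Theorem 3.** *Consider any $k$-round scheme in the test model. For Lebesgue-almost every $x\in U$ and every $\beta'>\beta(m,k)$,*

$$
\limsup_{t\to\infty}\;t^{\beta'}\,\mathbb E_x\|X(t)-x\|^2=\infty.
$$

### D. DILCOM: Discussions

Informally, DILCOM uses the last digits of the position estimate as its workspace. An estimate of accuracy $h$ can afford excursions of size $h$. Each level of commutators doubles the available polynomial degree and costs a factor $1/h$ in length, so $c$ levels reach degree $2m$.

Commutators have trace zero, so they cannot shrink the volume of the error distribution. The shrinking comes from the weak pull toward $y_1$. That pull aims at the wrong point, and the fast rotation (7) cancels its bias. Averaging the noise then requires $h^{-(2c+4)}$ iterations per turn. The proof of Theorem 3 shows that every scheme incurs these costs.

**Remark.** The exponent (1) is a worst case over (B), and the test model has correlated links. We do not determine the exponent when links are known to be independent. For $k<2m$, Theorem 3 also covers scalar gains, but we attain the bound only with matrix gains. Updates that are nonlinear in the states lie outside (4). The constants in Theorem 1 depend on the network.

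## IV. Example

Take $m=2$ and $k=1$, so that $c=2$. By Heron's formula,

$$
4Q_l=2d_{12}^2d_{13}^2+2d_{12}^2d_{23}^2+2d_{13}^2d_{23}^2-d_{12}^4-d_{13}^4-d_{23}^4.
$$

Let $S_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $S_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For any four distances $a_1,\dots,a_4$,

$$
a_1a_2a_3a_4\,J=\tfrac18\big[[a_1J,a_2S_1],[a_3S_2,a_4J]\big].
$$

Each term of $Q_lJ$ is thus produced by updates that use a single reading. A turn has $H^2$ cycles, each with $O(H^2)$ letters of $H^4$ iterations. A squared error of about $H^{-2}$ therefore costs about $H^8$ iterations. The table lists $\beta(m,k)$ in the physical dimensions.

| $k$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $m=2$ | 1/4 | 1/3 | 1/3 | 1 | 1 | 1 |
| $m=3$ | 1/5 | 1/4 | 1/3 | 1/3 | 1/3 | 1 |

## V. Conclusions

Under (A) and (B), linear localization with time-varying matrix gains can be exact without DILAND's stored distances. For the schemes (4), the worst-case cost of discarding the readings is given by (1). Groups of $2m$ rounds give the exponent $1$, while smaller groups give at most $1/3$.

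## Appendix I. Convergence of DILCOM

Constants in this appendix do not depend on the sweep index $i$, which we take to be large. Lemmas 1 and 2 concern $k<2m$.

**Lemma 1.** *Fix $A\in\mathfrak g_j$. The word $\mathsf w_j(A)$ has $O(H^j)$ letters, drawn from a finite set independent of $H$. Its value is $I+hA+O(h^2)$, and each of its initial segments has value $I+O(h)$.*

*Proof.* The case $j=0$ is clear. If $V=I+hA_r+O(h^2)$ and $V'=I+hA'_r+O(h^2)$, then

$$
VV'V^{-1}V'^{-1}-I=[V-I,V'-I]\,V^{-1}V'^{-1}=h^2[A_r,A_r']+O(h^3).
$$

By induction, the word in parentheses in (8) has value $I+h^2A+O(h^3)$. For $s\le H$, its $s$-th power has value $I+sh^2A+O(h^2)$.

An initial segment of the inverse of a word with value $V$ has value $V_0V^{-1}$, where $V_0$ is the value of an initial segment of that word. So the value of any initial segment of (8) is one of the above powers times boundedly many factors $I+O(h)$. The claims about the letters follow directly from (8). ∎

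**Lemma 2.** *Let $\xi=y-\sum_np_{ln}y_n$. Condition on the values $Y^0,\xi^0$ at the start of a turn, and let $u$ index its iterations. Then*

$$
\big(\mathbb E\max_u\|\xi(u)\|^2\big)^{1/2}\le C\|\xi^0\|+Cih\|Y^0\|,\qquad
\big(\mathbb E\|\xi^{\rm end}\|^2\big)^{1/2}\le \frac Ci\|\xi^0\|+Cih\|Y^0\|.
$$

*Proof.* We first study the mean. Executing a letter has mean transition matrix

$$
(I+h^{c+3}A)^{H^{c+2}}=e^{hA}+O(h^{c+4}).
$$

The word $\mathsf w_c(\Lambda)$ has $O(H^c)$ letters, and all its segments have bounded values by Lemma 1. These errors therefore change the value of each initial segment by $O(h^4)$.

The neighbors' states are fixed, and the first block of $\Lambda Y$ is $-Q_lJ\xi$. Hence a cycle acts in the mean as $\xi\mapsto G\xi+g$, where $g$ depends only on the neighbors' states and

$$
G=(1-h^2\log i)\big(I-hQ_lJ+O(h^2)\big),\qquad\|g\|\le Ch^2(\log i)\|Y^0\|.
$$

The matrix $I-hQ_lJ$ is a rotation multiplied by $(1+h^2Q_l^2)^{1/2}$. Both singular values of $G$ are thus $1-h^2\log i+O(h^2)$. For $s\le H^2$, this gives

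$$
\|G^s\|\le C,\qquad\|G^{-s}\|\le Ci,\qquad\|G^{H^2}\|\le C/i.
$$

Also $I-G=hQ_lJ+o(h)$, so $\|(I-G)^{-1}\|\le C/h$. After $s$ cycles,

$$
\mathbb E\xi=G^s\xi^0+(I-G^s)(I-G)^{-1}g=G^s\xi^0+O\big(h(\log i)\|Y^0\|\big).\tag{9}
$$

Within a cycle the mean transition is $I+O(h)$. Consequently the mean transition $\Psi_u$ from the start of the turn satisfies $\|\Psi_u\|\le C$ and $\|\Psi_u^{-1}\|\le Ci$.

The process $\widetilde Y(u)=\Psi_u^{-1}Y(u)$ is a martingale. Its increments have conditional second moment at most $Ci^2h^{2c+6}\|\widetilde Y(u)\|^2$. A turn has $O(H^{2c+4})$ iterations, and $ih\to0$. The inequalities of Gronwall and Doob now give

$$
\mathbb E\max_u\|Y(u)-\Psi_uY^0\|^2\le Ci^2h^2\|Y^0\|^2.
$$

Together with (9), this proves the lemma. ∎

*Proof of Theorem 1.* Let $e$ be the sensor part of $X-x$. Its second moment is finite at every time.

Suppose first that $k<2m$. The positive vector $v=(I-P)^{-1}\mathbf 1$ satisfies $Pv\le\theta v$ for some $\theta<1$. Put $\|e\|_v=\max_{l,j}|e_l^j|/v_l$.

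An ideal turn would set $\xi=0$, replacing two coordinates of $e_l$ by those of $(Pe)_l$. This map is nonexpansive in $\|\cdot\|_v$. An ideal sweep updates every coordinate of every sensor, and so contracts by $\theta$.

At the start of a turn, $\|\xi^0\|\le C\|e\|_v$ and $\|Y^0\|\le C(1+\|e\|_v)$. By Lemma 2, the actual turn differs from the ideal one, in $L^2$, by at most $o(1)(\mathbb E\|e\|_v^2)^{1/2}+Cih$. Let $\varepsilon_i^2=\mathbb E\|e\|_v^2$ at the start of sweep $i$, and write $h_i=1/H_i$ for the value of $h$ in that sweep. Then

$$
\varepsilon_{i+1}\le(\theta+o(1))\,\varepsilon_i+Cih_i.
$$

Since $(i+1)h_{i+1}/(ih_i)\to1$, we get $\varepsilon_i=O(ih_i)$. The maximal bound in Lemma 2 yields

$$
\mathbb E\max_{t\text{ in sweep }i}\|e(t)\|^2=O(i^2h_i^2).
$$

This is summable in $i$, which proves a.s. convergence. If $t$ lies in sweep $i$, then $H_{i-1}\le t\le CiH_i^{2c+4}$. Hence $i=O(\log^2t)$ and $h_i^2\le C(i/t)^{1/(c+2)}$. As $c\ge1$, the stated rate follows.

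Now let $k\ge2m$, and put $\mathbf Q=\operatorname{diag}(Q_l)$. Under (6), each coordinate of the error is multiplied by $I-\alpha(t)\mathbf Q(I-P)$ and perturbed by a martingale difference of conditional variance at most $C\alpha(t)^2(1+\|e\|^2)$. The matrix $\mathbf Q(I-P)$ is a nonsingular M-matrix, so its eigenvalues have positive real parts. Lyapunov's theorem gives a positive definite quadratic form $V$ and $a>0$ such that, for large $t$,

$$
\mathbb E[V(e(t+1))\mid\text{past}]\le(1-a\alpha(t))V(e(t))+C\alpha(t)^2.
$$

Since $\alpha(t)/\alpha(t+1)=1+o(\alpha(t))$, induction gives $\mathbb EV(e(t))=O(\alpha(t))$. The nonnegative supermartingale $V(e(t))+C\sum_{s\ge t}\alpha(s)^2$ converges a.s., and its limit is zero by Fatou's lemma. ∎

## Appendix II. Proofs of the Lower Bounds

In the test model, the mean of $F_t(Z(t))$ is $\bar F_t(d(x))$, where

$$
\bar F_t(d)=\sum_{i_1,\dots,i_k}\pi_{i_1}(d)\cdots\pi_{i_k}(d)\,F_t(\zeta_{i_1},\dots,\zeta_{i_k}).\tag{10}
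$$

This is a matrix polynomial of degree at most $k$. The scalar weights in (10) sum to one identically, and are bounded below by a positive constant on $d(U)$.

**Lemma 3.** *Let $\Gamma(d)$ be a matrix polynomial with $\Gamma(d(x))x=0$ on a set of placements of positive measure. Then $\Gamma$ has no terms of degree less than $2m$.*

*Proof.* Since $m\ge2$, the placements with distinct nodes form a connected open set, on which $d(x)$ is analytic. So the identity holds on that whole set. Put $D_{rs}=d_{rs}^2$ and write

$$
\Gamma(d)=\sum_{\mathcal S\subseteq\mathcal E}\Gamma_{\mathcal S}(D)\prod_{rs\in\mathcal S}d_{rs}.
$$

The polynomials $D_{rs}(x)=\|x_r-x_s\|^2$ are irreducible over $\mathbb R$ and pairwise nonproportional. Hence no nonempty product of distinct ones is a square in the field $\mathbb R(x)$. By Kummer theory, this implies that the products $\prod_{rs\in\mathcal S}d_{rs}(x)$ are linearly independent over that field. Thus $\Gamma_{\mathcal S}(D(x))x=0$ for every $\mathcal S$ and every $x$.

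Scaling $x$ separates the homogeneous parts. It therefore suffices to consider one row, $\sum_n\gamma_n(D(x))^Tx_n=0$, with the $\gamma_n$ homogeneous of a common degree at most $m-1$, and to show that all $\gamma_n$ vanish.

Replace $x_n$ by $Ox_n+b$ with $O$ orthogonal. This leaves $D$ unchanged, and orthogonal matrices span all $m\times m$ matrices. So any fixed component $\omega_n$ of the vectors $\gamma_n$ satisfies $\sum_n\omega_n=0$ and $\sum_n\omega_nx_n=0$ at $D=D(x)$. Set $D_{nn}=0$. Since $D_{rn}-D_{sn}$ is affine in $x_n$, the polynomials

$$
\sum_n\omega_n(D),\qquad\sum_n\omega_n(D)(D_{rn}-D_{sn})\tag{11}
$$

vanish at every $D(x)$. Each is homogeneous of degree at most $m$.

We claim that any homogeneous $f$ of degree $j\le m$ that vanishes at every $D(x)$ is zero. For $y\in\mathbb R^N$, let $D(y)_{rs}=(y_r-y_s)^2$. Every sum $\sum_{a\le j}\tau_aD(y^a)$ with $\tau_a\ge0$ is of the form $D(x)$. Taking the coefficient of $\tau_1\cdots\tau_j$ shows that the polarization of $f$ vanishes at $(D(y^1),\dots,D(y^j))$. The vectors $D(y)$ span $\mathbb R^{\mathcal E}$, because $D(\mathbf e_r)+D(\mathbf e_s)-D(\mathbf e_r+\mathbf e_s)$ is twice the unit vector at $rs$. This proves the claim.

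So the polynomials (11) vanish identically, and $\sum_{r,n}\omega_r\omega_nD_{rn}=0$ for every $D$. When all off-diagonal $D_{rn}$ are close to $1$, this quadratic form is negative definite on vectors with sum zero. Hence $\omega$ vanishes on an open set, and therefore identically. ∎

*Proof of Theorem 2.* Let $\bar W$ be the mean polynomial of $W$, as in (10). If $\bar W\equiv0$, then $X(t)$ is a martingale, bounded in $L^2$ by (3). Its limit has mean $X(0)$, which differs from $x$ for almost every $x$.

Otherwise, Lemma 3 gives $\bar W(d(x))x\ne0$ for almost every $x$. On the event $X(t)\to x$, the martingale $\sum_t\alpha(t)(W(Z(t))-\bar W)X(t)$ has finite conditional quadratic variation, and so converges a.s. Then $\sum_t\alpha(t)\bar WX(t)$ converges too, which contradicts $\sum_t\alpha(t)=\infty$. ∎

We now prepare the proof of Theorem 3. Suppose it fails. The mean squared error is continuous in $x$, so there are $\beta'>\beta(m,k)$, a constant $C_0$, and a compact set $K\subseteq U$ of positive measure with

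$$
\mathbb E_x\|X(t)-x\|^2\le C_0t^{-\beta'}\qquad(x\in K,\ t\ge1).\tag{12}
$$

Let $\mu_t=\mathbb E_xX(t)$, and let $\Sigma_t(x)$ be the covariance matrix of the sensor states.

*We may assume that $\Sigma_t(x)$ is nonsingular for all $x\in K$ and all $t\ge t_1$.* With the anchors fixed, $X(t)$ ranges over a finite set that does not depend on the sensor positions, and each of its points has positive probability. By Fubini's theorem, almost every $x\in K$ lies in a slice of $K$, with fixed anchors, of positive measure. Such a slice contains $Mm+1$ affinely independent points. By (12), the means at these points are affinely independent for large $t$. The finite set then affinely spans the sensor state space, so $\Sigma_t(x)$ is nonsingular. Passing to a compact subset of positive measure makes $t_1$ uniform.

Let $r_0\ge1$ bound all distances on $U$. For a matrix power series $G=\sum_aG_ad^a$, put $\|G\|=\sum_a\|G_a\|r_0^{|a|}$. This norm is submultiplicative and dominates the operator norm of $G(d)$ on $[-r_0,r_0]^{\mathcal E}$. Let $\operatorname{av}$ denote the average over $K$, and let $\Gamma^{<2m}$ be the part of $\Gamma$ of degree less than $2m$. Lemma 3 and finite dimensionality give

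$$
\|\Gamma^{<2m}\|^2\le C_q\operatorname{av}\|\Gamma(d(x))x\|^2\qquad(\deg\Gamma\le q).\tag{13}
$$

From now on, times lie in $[T,2T]$ with $T$ large, and constants do not depend on $T$. By (12) and (13), every constant matrix $B$ satisfies

$$
\|B\|^2\le C\operatorname{av}\|B\mu_u\|^2.\tag{14}
$$

Since $Z(u)$ is independent of $X(u)$, Jensen's inequality shows that each possible value $Z$ satisfies

$$
\|(F_u(Z)-I)\mu_u\|^2\le C\,\mathbb E_x\|X(u+1)-X(u)\|^2.
$$

Thus $\|F_u(Z)-I\|=O(T^{-\beta'/2})$. Taking $\eta=C_1T^{-\beta'/2}$ with $C_1$ a large constant, we have

$$
\|\bar F_u-I\|\le\eta,\qquad\mathbb E_x\|X(u)-x\|^2\le\eta^2\quad(x\in K).\tag{15}
$$

Write $\bar F_u=E_u+N_u$ with $E_u=\bar F_u(0)$, and let $\nu_u=\|N_u\|\le\eta$. For an interval $\mathcal I=[s,t)$, define its *length* and its mean transition by

$$
L(\mathcal I)=\sum_{u\in\mathcal I}\nu_u,\qquad\Phi_{\mathcal I}=\bar F_{t-1}\cdots\bar F_s.
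$$

Then $\mu_t=\Phi_{\mathcal I}(d(x))\mu_s$. For $\lambda\ge\eta$, greedy cutting divides $\mathcal I$ into at most $1+2L(\mathcal I)/\lambda$ intervals of length at most $\lambda$.

To follow the growth of degrees, we use the weighted norms

$$
|G|_{q,b}=\sum_a\|G_a\|\,r_0^{|a|}\,\eta^{-\max(b,\lceil|a|/q\rceil)},\qquad b=0,1,2,\dots
$$

They are nondecreasing in $b$ and nonincreasing in $q$. Comparing exponents term by term gives

$$
\|G\|\le\eta^b|G|_{q,b},\qquad|GG'|_{q,b+b'}\le|G|_{q,b}|G'|_{q,b'},\qquad|G|_{2q,1}\le\eta\,|G|_{q,2}.\tag{16}
$$

In particular, $|\cdot|_{q,1}$ is submultiplicative, so

$$
\Big|\prod_i(I+G_i)-I\Big|_{q,1}\le\exp\Big(\sum_i|G_i|_{q,1}\Big)-1.\tag{17}
$$

The next two lemmas assume (12) and $k<2m$.

**Lemma 4.** *If $0\le j\le c$ and $L(\mathcal I)\le\eta^{1-j}$, then $|\Phi_{\mathcal I}-I|_{2^jk,1}\le C$.*

*Proof.* Let $j=0$ and $\mathcal I=[s,t)$. With $\Pi_u=E_{u-1}\cdots E_s$, we have the time-ordered product

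$$
\Phi_{[s,u)}=\Pi_u\prod_{s\le v<u}\big(I+\Pi_{v+1}^{-1}N_v\Pi_v\big).\tag{18}
$$

Suppose that $\|\Pi_v-I\|\le1/2$ for all $v<u$. Then $\|\Pi_u-I\|\le2/3$ by (15). Since $\sum_v|N_v|_{k,1}\le L(\mathcal I)/\eta\le1$, the product over $v$ in (18) differs from $I$ by at most $C$ in $|\cdot|_{k,1}$. Hence $\|\Phi_{[s,u)}-\Pi_u\|\le C\eta$.

Both $\mu_s$ and $\mu_u$ are within $\eta$ of $x$, so $(\Pi_u-I)x=O(\eta)$ on $K$. By (13), $\|\Pi_u-I\|\le C\eta\le1/2$. By induction this holds for all $u\le t$, and (18) proves the case $j=0$.

Now assume the lemma for some $j<c$, and put $q=2^jk$. Note that $q<2m$. Cut an interval of length at most $\eta^{-j}$ into $n\le3/\eta$ pieces of length at most $\eta^{1-j}$. Write the mean transition of piece $i$ as

$$
\Phi_i=I+\Gamma_i+R_i,
$$

where $\Gamma_i$ has degree at most $q$ and $R_i$ has only terms of higher degree. By hypothesis, $|\Gamma_i|_{q,1}\le C$ and $|R_i|_{q,2}=|R_i|_{q,1}\le C$.

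Across piece $i$, the mean state therefore changes by $\Gamma_i(d(x))x+O(\eta^2)$, uniformly on $K$. Let $S_i=\Gamma_1+\dots+\Gamma_i$ and $S_0=0$. Summing the changes and using (15),

$$
S_i(d(x))x=O(\eta+n\eta^2)=O(\eta).
$$

Since $\deg S_i\le q<2m$, (13) gives $\|S_i\|\le C\eta$, that is, $|S_i|_{q,1}\le C$. By (16), it follows that $|e^{\pm S_i}-I\mp S_i|_{q,2}\le C$.

In the product $\Delta_i=e^{-S_i}\Phi_ie^{S_{i-1}}$, the first-order terms $-S_i+\Gamma_i+S_{i-1}$ cancel. So $|\Delta_i-I|_{q,2}\le C$, and (16) gives $|\Delta_i-I|_{2q,1}\le C\eta$. Finally, $\Phi_{\mathcal I}=e^{S_n}\Delta_n\cdots\Delta_1$ and $n\eta\le3$, so (17) yields $|\Phi_{\mathcal I}-I|_{2q,1}\le C$. ∎

**Lemma 5.** *Let $V=\sum_{T\le u<2T}\nu_u^2$ and $0<\epsilon<1$. For large $T$ and all $x\in K$,*

$$
\Big|\sum_{T\le u<2T}\log\det\bar F_u(d(x))\Big|\le C_\epsilon\big(\eta+V+\eta^{c+1-\epsilon}\sqrt{TV}\big).
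$$

*Proof.* Let $q=2^ck$, and consider an interval $\mathcal I$ of length at most $\eta^{\epsilon-c}$. Cut it into at most $3\eta^{\epsilon-1}$ pieces of length at most $\eta^{1-c}$. Let $|\cdot|'$ be the norm $|\cdot|_{q,1}$ with $\eta^\epsilon$ in place of $\eta$. Then $|G|'\le\eta^{1-\epsilon}|G|_{q,1}$. Lemma 4, and (17) for the new norm, give $|\Phi_{\mathcal I}-I|'\le C$.

It follows that $\|\Phi_{\mathcal I}-I\|\le C\eta^\epsilon$, and that the terms of degree greater than $q\lceil1/\epsilon\rceil$ have total norm $O(\eta)$. By (15), $(\Phi_{\mathcal I}(d(x))-I)x=O(\eta)$ on $K$. Applying (13) to the remaining terms, we find that the part of $\Phi_{\mathcal I}-I$ of degree at most $k$ has norm $O(\eta)$.

Define $\operatorname{tr}\log$ by the logarithmic series about $I$. The part of $\operatorname{tr}\log\Phi_{\mathcal I}$ of degree at most $k$ depends only on the part of $\Phi_{\mathcal I}-I$ just estimated. So it too has norm $O(\eta)$.

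For the higher degrees, we use the identity

$$
\operatorname{tr}\log\Phi_{\mathcal I}=\sum_{u\in\mathcal I}\big[\operatorname{tr}\log E_u+\operatorname{tr}\log(I+E_u^{-1}N_u)\big].
$$

It holds as an identity of power series, since both sides equal $\log\det\Phi_{\mathcal I}(d)$ on $[-r_0,r_0]^{\mathcal E}$. As $\deg N_u\le k$, the terms of degree greater than $k$ on the right have norm $O(\sum_{u\in\mathcal I}\nu_u^2)$. Thus

$$
|\log\det\Phi_{\mathcal I}(d(x))|\le C_\epsilon\Big(\eta+\sum_{u\in\mathcal I}\nu_u^2\Big).
$$

By the Cauchy–Schwarz inequality, $[T,2T)$ has length at most $\sqrt{TV}$. It can therefore be cut into at most $1+2\eta^{c-\epsilon}\sqrt{TV}$ such intervals. Summing over them proves the lemma. ∎

*Proof of Theorem 3.* We derive a contradiction from (12).

Let $k<2m$. Write $\bar B_u$ for the sensor block of $\bar F_u(d(x))$. The anchor rows are those of the identity, so $\det\bar B_u=\det\bar F_u(d(x))$. Let $\Xi_u$ be the covariance of the sensor part of $F_u(Z(u))\mu_u$. Independence of $Z(u)$ and $X(u)$ gives

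$$
\eta^2I\succeq\Sigma_{u+1}\succeq\bar B_u\Sigma_u\bar B_u^T+\Xi_u,\qquad\operatorname{tr}\Xi_u\le\eta^2.
$$

For $S\succ0$ and $\Xi\succeq0$, we have $\det(S+\Xi)\ge(1+\operatorname{tr}S^{-1}\Xi)\det S$. Therefore

$$
\log\det\Sigma_{u+1}\ge\log\det\Sigma_u+2\log\det\bar F_u(d(x))+\frac{\operatorname{tr}\Xi_u}{2\eta^2}.\tag{19}
$$

All values of $Z(u)$ have probability bounded below. Any two of them thus satisfy $\|(F_u(Z)-F_u(Z'))\mu_u\|^2\le C\operatorname{tr}\Xi_u$. By (10), $\nu_u\le C\max_{Z,Z'}\|F_u(Z)-F_u(Z')\|$. Together with (14), this gives $\nu_u^2\le C\operatorname{av}\operatorname{tr}\Xi_u$.

Put $\phi(t)=\operatorname{av}\log\det\Sigma_t$. This is finite for $t\ge t_1$, since $\Sigma_t$ is continuous and nonsingular on the compact set $K$. Sum (19), average over $K$, and apply Lemma 5. For some $a>0$ and all large $T$,

$$
\begin{aligned}
\phi(2T)-\phi(T)&\ge a\eta^{-2}V-C_\epsilon\big(\eta+V+\eta^{c+1-\epsilon}\sqrt{TV}\big)\\
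&\ge-C'_\epsilon\big(\eta+\eta^{2(c+2-\epsilon)}T\big),
\end{aligned}
$$

where the second line follows by completing the square in $\sqrt V$.

Since $\beta'>1/(c+2)$, we can choose $\epsilon$ with $\beta'(c+2-\epsilon)>1$. Both terms in the last bound are then negative powers of $T$, and are summable over $T=2^j$. So $\phi(2^j)$ is bounded below. But (12) gives $\phi(t)\le Mm\log(C_0t^{-\beta'})\to-\infty$, a contradiction.

For $k\ge2m$ we have $\beta'>1$, and we use the standard two-point argument. By Steinhaus's theorem, $K-K$ contains a neighborhood of zero. For fixed $\delta>0$ and large $t$, choose $x,x'\in K$ with the same anchors and $\|x-x'\|=\delta t^{-1/2}$. The two laws of the first $kt$ rounds have Kullback–Leibler divergence at most $C\delta^2$. For small $\delta$, Pinsker's inequality bounds their total variation distance by $1/2$. Yet $X(t)$ is the same function of the readings under both laws, and by (12) it distinguishes them with probability tending to one. This is again a contradiction. ∎

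## References

[1] U. A. Khan, S. Kar, and J. M. F. Moura, "Distributed sensor localization in random environments using minimal number of anchor nodes," *IEEE Trans. Signal Process.*, 2009; arXiv:0802.3563.

[2] U. A. Khan, S. Kar, and J. M. F. Moura, "DILAND: An algorithm for distributed sensor localization with noisy distance measurements," *IEEE Trans. Signal Process.*, 2010; arXiv:0910.2743.

[3] F. Thomas and L. Ros, "Revisiting trilateration for robot localization," *IEEE Trans. Robotics*, 2005.

[4] P. P. V. Tecchio, N. Atanasov, and G. J. Pappas, "Range-only localization in n-dimensional networks with arbitrary anchor placement," arXiv:1802.06890.

[5] S. Safavi, U. A. Khan, S. Kar, and J. M. F. Moura, "Localization in internets of mobile agents: A linear approach," arXiv:1802.04345.

[6] G. Zeng et al., "Global and asymptotically efficient localization from range measurements," arXiv:2203.16951.

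[7] P. R. Halmos, "The theory of unbiased estimation," *Ann. Math. Statist.*, 1946.

[8] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," *Proc. IEEE Conf. Decision and Control*, 1991.

[9] S. Michalowsky, B. Gharesifard, and C. Ebenbauer, "A Lie bracket approximation approach to distributed optimization over directed graphs," arXiv:1711.05486.

[10] R. Suttner and Z. Sun, "Formation shape control based on distance measurements using Lie bracket approximations," arXiv:1803.01606.

[11] F. Jean, "Complexity of nonholonomic motion planning," *Int. J. Control*, 2001.

[12] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, 1992.

[13] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, 2006.

[14] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, 2007.
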